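\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbH}{\mathbb H}
\newcommand{\ex}{\mathsf E}
\newcommand{\pr}{\mathsf P}
\newcommand{\be}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\scpr}[2]{\langle #1|#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Var}{Var}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{propty}{Property}
\newtheorem*{asmS}{Assumption (S)}
\newtheorem*{asmM}{Assumption (M)}
\theoremstyle{definition}
\newtheorem{exm}{Example}
\newtheorem{rem}{Remark}

\begin{document}
\begin{frontmatter}

\title{Iterations of random operators in Hilbert space that converge\\ from each initial state but not from all}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Stochastic Gradient Descent for noiseless regression in an infinite dimensional Hilbert space, with a constant step small enough to contract in mean square. Each fixed initial state then converges almost surely. We ask whether one null set serves for all initial states. Suppose that the features satisfy a moment equivalence and a non-degeneracy condition, as Gaussian features do, and let $\sigma=2/p_*-\alpha$. Here $\alpha$ measures the decay of the covariance spectrum, and $p_*$ is the order beyond which the moments of the random product grow exponentially. If $\sigma<0$, then almost surely all initial states converge. If $\sigma>0$, then almost surely a residual set of initial states has unbounded orbits. For $\alpha>0$, the polynomial rates of Ghosh, Lu and Nowicki lose exactly $\max(\sigma,0)$ in the exponent when they are required to hold almost surely and uniformly in the initial state. For Gaussian features $\sigma$ is strictly increasing in the step, and arbitrarily small steps can give $\sigma>0$. Without the two conditions on the features, the growth exponent of the squared norm of the product is at most $1-\alpha$, and this bound is optimal.
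\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $\bbH$ be a separable real Hilbert space of infinite dimension, and let $x(1),x(2),\dots$ be independent copies of a random vector $x\in\bbH$. For a step $\gamma>0$ and an initial state $\theta\in\bbH$ put
\begin{equation}\label{eq:def}
S_x\theta=\scpr{\theta}{x}x,\qquad T_x=I-\gamma S_x,\qquad
\Pi_n=T_{x(n)}\cdots T_{x(1)},\qquad \theta(n)=\Pi_n\theta ,
\end{equation}
with $\Pi_0=I$. If Stochastic Gradient Descent (SGD) is run on a least squares problem with features $x(k)$ and exact labels, and its initial error is $\theta$, then $\theta(n)$ is its error after $n$ steps.

Ghosh, Lu and Nowicki \cite{GLN}, extending Berthier, Bach and Gaillard \cite{BBG}, showed under a moment condition on $x$ that an initial state of regularity $\beta$ satisfies $\ex\|\theta(n)\|^2=O(n^{-\beta})$. They also gave conditions for almost sure convergence. In these results $\theta$ is fixed before the sample is drawn. For convergence, this order of quantifiers does not matter in finite dimension. Nor does it matter when $\gamma\|x\|^2\le2$, since every $\Pi_n$ is then a contraction. For unbounded features, such as the Gaussian and Gamma features behind the two examples of \cite{GLN}, the null set may depend on $\theta$. This is relevant when one sample has to serve a whole class of targets, or when the target depends on the sample.

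We determine how far the results of \cite{GLN} can be made uniform in $\theta$, for steps that contract in mean square. For a class of features containing the Gaussian ones we prove a lower bound on the almost sure uniform rate, and a matching upper bound in the range of regularities treated in \cite{GLN} (Theorem~\ref{thm:rate}). Outside one borderline case, either almost surely all initial states converge, or almost surely a residual set of them has unbounded orbits (Theorem~\ref{thm:all}). Both alternatives occur for Gaussian features that satisfy the hypotheses of \cite{GLN} and \cite{BBG}, and a critical step separates them (Theorem~\ref{thm:gauss}). Finally we find the worst growth exponent of $\|\Pi_n\|$ for general features, and show that for the Gamma features of \cite{GLN} no step is small enough (Theorem~\ref{thm:worst}).

We know of no earlier result on this question. The last iterate bounds in \cite{VPF,DD} concern a fixed $\theta$, or a supremum over $\theta$ taken outside the expectation. The almost sure results in \cite{Tian} concern contractions. The inequalities for random products in \cite{HNTW} do control the operator norm, but at a fixed step they allow exponential growth in $n$. Our exponent $p_*$ is the analogue of Kesten's tail index \cite{Kesten}, which describes the stationary law of noisy SGD in finite dimension \cite{GSZ,DM}.

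Section~\ref{sec:results} states the theorems and Section~\ref{sec:prop} collects elementary estimates. The upper and lower bounds are derived in Section~\ref{sec:bounds} and applied in Section~\ref{sec:as}. The lemmata are proved in Section~\ref{sec:tech}.

\section{Main results}\label{sec:results}

Throughout, $\ex\|x\|^2<\infty$ and the operator $S=\ex S_x$ is injective. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\dots>0$, with orthonormal eigenvectors $\be_i$, and $x_i=\scpr{x}{\be_i}$. As in \cite{GLN}, let
\[
T=I-\gamma S,\qquad \varphi_s(\theta)=\scpr{\theta}{S^{-s}\theta},\qquad
\alpha=\sup\{\beta:\ \ex\varphi_\beta(x)=\tr S^{1-\beta}<\infty\}\in[0,1].
\]
The rate $n^{-\beta}$ of \cite[Theorem 3]{GLN} is obtained for $\varphi_\beta(\theta)<\infty$ under conditions of the form
\begin{equation}\label{eq:GLN}
\ex\big[\scpr{u}{x}^2\varphi_\beta(x)\big]\le C_\beta\scpr{u}{S^{1-\beta}u}\quad\text{for all }u\in\bbH,
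\qquad\text{and}\qquad \gamma<2/C_\beta .
\end{equation}

\begin{asmS}
Condition \eqref{eq:GLN} holds for $\beta=0$.
\end{asmS}

This stability assumption makes $\theta(n)\to0$ almost surely for each fixed $\theta$; see Property~\ref{pty:each}. The exact results also need an assumption on the marginals of $x$.

\begin{asmM}
There are constants $c_0>0$ and $K_r<\infty$, for every $r\ge2$, such that for all $u,v\in\bbH$
\[
\big(\ex|\scpr{u}{x}|^r\big)^{2/r}\le K_r\scpr{u}{Su},\qquad
\Var\big(\scpr{u}{x}\scpr{v}{x}\big)\ge c_0\scpr{u}{Su}\scpr{v}{Sv}.
\]
\end{asmM}

The second inequality is the fourth moment condition used for lower bounds in \cite{Zou}.

\begin{exm}\label{ex:indep}
Let $x=\sum_i\sqrt{\lambda_i}\,\xi_i\be_i$, where the $\xi_i$ are independent, centered and of variance $1$. Then (M) holds if $\sup_i\ex|\xi_i|^r<\infty$ for all $r$ and $\inf_i\Var\xi_i^2>0$. This follows from Rosenthal's inequality and from the identity $\Var\sum_{i,j}m_{ij}\xi_i\xi_j=2\sum_{i\ne j}m_{ij}^2+\sum_im_{ii}^2\Var\xi_i^2$ for symmetric $(m_{ij})$. In particular every centered Gaussian vector satisfies (M). For such a vector the expectation in \eqref{eq:GLN} equals $\tr S^{1-\beta}\scpr{u}{Su}+2\scpr{u}{S^{2-\beta}u}$, so we may take
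\[
C_\beta=\lambda_1^\beta\tr S^{1-\beta}+2\lambda_1 .
\]
\end{exm}

Under (M) all moments of $\|T_x\|$ are finite, and by submultiplicativity the limit
\[
\Lambda(p)=\lim_{n\to\infty}\frac1n\log\ex\|\Pi_n\|^p,\qquad p>0,
\]
exists. Since $\Pi_n-I$ has finite rank, $\|\Pi_n\|\ge1$. Hence $\Lambda$ is finite, non-negative, non-decreasing and convex. Define
\[
p_*=\sup\{p:\ \Lambda(p)=0\},\qquad \sigma=\frac2{p_*}-\alpha,\qquad \sigma_+=\max(\sigma,0).
\]
We shall see that $2\le p_*\le\infty$ under (S) and (M). The worst error over a ball of initial states of regularity $s$ is
\[
\sup\big\{\|\theta(n)\|^2:\ \varphi_s(\theta)\le1\big\}=\|\Pi_nS^{s/2}\|^2 .
\]

\begin{thm}[Exact uniform rate]\label{thm:rate}
Assume (S) and (M). For every $s\ge0$, almost surely,
\[
\limsup_{n\to\infty}\frac{\log\|\Pi_nS^{s/2}\|^2}{\log n}\ \ge\ \sigma_+-s .
\]
Equality holds almost surely if $\alpha>0$ and $0\le s\le\alpha+\sigma_+$.
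\end{thm}

\begin{thm}[All initial states at once]\label{thm:all}
Assume (S) and (M).
\begin{enumerate}
\item[(i)] If $\sigma<0$, then $\|\Pi_n-T^n\|\to0$ almost surely. Consequently, on one event of probability one, $\theta(n)\to0$ for every $\theta\in\bbH$.
\item[(ii)] If $\sigma>0$, then almost surely there is a dense $G_\delta$ set of $\theta\in\bbH$ for which $\limsup_n\log\|\theta(n)\|^2/\log n\ge\sigma$.
\end{enumerate}
\end{thm}

Here is the informal reason for the value of $\sigma$. At time $n$ the coordinates with $\lambda_i\ll1/n$ have hardly moved. They carry about $n^{-\alpha}$ of the variance of $x$, so a suitably chosen unit vector $\theta$ passes an error of squared size $n^{-\alpha}$ to the leading coordinates. A short run of large samples multiplies this error by $u$ with probability about $u^{-p_*}$. The largest factor seen in $n$ steps is therefore $n^{1/p_*}$.

\begin{thm}[Critical step for Gaussian features]\label{thm:gauss}
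Let $x$ be centered Gaussian and $C_0=\tr S+2\lambda_1$. Then $p_*$ is strictly decreasing in $\gamma\in(0,2/C_0)$. On this interval $p_*\le \mathrm e/(\gamma\lambda_1)$, and for $\gamma\le1/C_0$ also $p_*\ge c/(\gamma\lambda_1)$, with an absolute constant $c>0$. Consequently there is $\gamma_c\in[0,2/C_0]$ with
\[
\min\Big(\frac{c\,\alpha}{2\lambda_1},\frac1{C_0}\Big)\le\gamma_c\le\frac{\mathrm e\,\alpha}{2\lambda_1},
\]
such that case (i) of Theorem~\ref{thm:all} occurs for $0<\gamma<\gamma_c$ and case (ii) for $\gamma_c<\gamma<2/C_0$.
\end{thm}

\begin{exm}\label{ex:main}
Fix $a\in[0,1)$ and $\gamma\in(0,2/3)$. Let $x$ be centered Gaussian with $\lambda_1=1$ and $\lambda_i=\kappa\,(i\log^2i)^{-1/(1-a)}$ for $i\ge2$. Then $\alpha=a$, and $\sup_{0\le\beta\le a}C_\beta\to3$ as $\kappa\to0$. So for small $\kappa$, condition \eqref{eq:GLN} holds for all $\beta\in[0,a]$. If $\gamma<1/3$, so do the conditions on $x$ and $\gamma$ in \cite[Theorem 1 and Remark 3]{BBG}. Nevertheless case (ii) occurs whenever $a<2\gamma/\mathrm e$. For $a=0$ we have $\gamma_c=0$.

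Pure power laws also show both cases. For $\lambda_i=i^{-b}$ with $1<b\le5/4$ we have $\alpha=1-1/b\le1/5$ and $C_0\le2+1/\alpha$. Hence $0<\gamma_c\le\mathrm e\alpha/2<2/C_0$.
\end{exm}

\begin{thm}[General features]\label{thm:worst}\
\begin{enumerate}
\item[(i)] Under (S) alone, $\limsup_n\log\|\Pi_n\|^2/\log n\le1-\alpha$ almost surely.
\item[(ii)] For every $a\in[0,1)$ and $\eps>0$ there are a Gaussian vector with $\alpha=a$ and a step $\gamma$, satisfying \eqref{eq:GLN} for all $\beta\in[0,a]$, for which this upper limit is almost surely at least $1-a-\eps$.
\item[(iii)] Let the $x_i$ be independent and symmetric, and let $x_i^2$ have the density $t^{\lambda_i-1}\mathrm e^{-t}/\Gamma(\lambda_i)$, as in \cite[Example 2]{GLN}, so that $C_0=1+\tr S$. Then $\sup_n\|\Pi_n\|=\infty$ almost surely, for every summable spectrum and every $\gamma\in(0,2/C_0)$.
\end{enumerate}
\end{thm}

We do not decide whether $\|\Pi_n\|$ is bounded when $\sigma=0$, nor whether equality holds in Theorem~\ref{thm:rate} when $\alpha=0$. Theorem~\ref{thm:rate} follows from Propositions~\ref{prop:upper} and~\ref{prop:lower}, because $\alpha+\sigma_+=\max(\alpha,2/p_*)\le1$. The other theorems are proved in Section~\ref{sec:as}.

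\section{Properties of the operators}\label{sec:prop}

We write $\|A\|$ for the operator norm and $|A|$ for the Hilbert--Schmidt norm. For a random operator or number, $|A|_p=(\ex|A|^p)^{1/p}$. The symbol $\ex_k$ denotes expectation given $x(1),\dots,x(k)$. Constants hidden in $\lesssim$ may depend on the law of $x$, on $\gamma$ and on the exponents in use, but not on time indices or on the operators $A,B$. Put
\[
R=S^{1/2},\qquad N=T_x-T,\qquad \widetilde N=T_x^2-\ex T_x^2,
\]
and let $N_k,\widetilde N_k$ be the same operators built from $x(k)$. Reversing the sample shows that $\Pi_n^*$ has the law of $\Pi_n$. Iterating $\Pi_k=T\Pi_{k-1}+N_k\Pi_{k-1}$ gives the usual martingale decomposition (compare \cite{HNTW})
\begin{equation}\label{eq:duhamel}
\Pi_n=T^n+\sum_{k=1}^nT^{n-k}N_k\Pi_{k-1}.
\end{equation}

\begin{propty}[Dissipation]\label{pty:diss}
Assume (S) and let $\delta=\gamma(2-\gamma C_0)$. Then $T^2\le\ex T_x^2\le I-\delta S$. The sequence $\|\theta(n)\|^2$ is a supermartingale, and $\sum_n\ex\|R\theta(n)\|^2\le\|\theta\|^2/\delta$. For $s\ge0$ and $0<\beta<\alpha$,
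\begin{equation}\label{eq:det}
\|T^nS^{s/2}\|^2\lesssim(n+1)^{-s},\qquad |S^{s/2}T^nR|^2\lesssim(n+1)^{-s-\beta}.
\end{equation}
\end{propty}

\begin{proof}
The operator inequalities follow from Jensen's inequality and $T_x^2=I-\gamma(2-\gamma\|x\|^2)S_x$. They give the statements about $\theta(n)$, and also $(1-\gamma\lambda_i)^{2n}\le\mathrm e^{-\delta\lambda_in}$. This proves the first bound in \eqref{eq:det}. The second quantity is at most $\|S^{s+\beta}T^{2n}\|\tr S^{1-\beta}$.
\end{proof}

For unbounded features, \cite[Theorem 4]{GLN} assumes $\inf_i\lambda_i>0$, which is impossible when $S$ has finite trace and $\dim\bbH=\infty$. We therefore include the standard argument for a fixed initial state.

\begin{propty}[Each initial state converges]\label{pty:each}
Under (S), for each $\theta\in\bbH$, $\theta(n)\to0$ almost surely.
\end{propty}

\begin{proof}
By \eqref{eq:duhamel}, $\ex\|\theta(n)\|^2=\|T^n\theta\|^2+\sum_{k\le n}\ex\|T^{n-k}N_k\theta(k-1)\|^2$. The $k$th term is at most $\gamma^2C_0\ex\|R\theta(k-1)\|^2$, which is summable, and $T^n\to0$ strongly. By dominated convergence $\ex\|\theta(n)\|^2\to0$. A non-negative supermartingale whose means tend to zero converges to zero almost surely.
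\end{proof}

\begin{propty}[The noise factorizes]\label{pty:noise}
Assume (M). Let $A,B$ be bounded deterministic operators, let $p\ge2$, and let $X$ be one of $S_x,N,\widetilde N$. Then
\begin{equation}\label{eq:noise}
|AXB|_p\lesssim|AR|\,|RB|,\qquad \ex\big[(AXB)^*(AXB)\big]\lesssim|AR|^2\,B^*SB .
\end{equation}
If $A$ is Hilbert--Schmidt, then with $c_1=c_0\gamma^2$,
\begin{equation}\label{eq:noiselow}
|AT_xB|_p^2\ge c_1|AR|^2|RB|^2 .
\end{equation}
\end{propty}

\begin{proof}
Minkowski's inequality applied to $\|Ax\|^2=\sum_i\scpr{A^*\be_i}{x}^2$ gives $(\ex\|Ax\|^r)^{2/r}\le K_r|AR|^2$. In particular $\|x\|$ has all moments. We have $|AS_xB|=\|Ax\|\,\|B^*x\|$ and $\|AS_xBv\|=\|Ax\|\,|\scpr{Bv}{x}|$. So H\"older's inequality gives \eqref{eq:noise} for $X=f(x)S_x$ whenever the scalar $f(x)$ has all moments. Centering $X$ changes only the constants. Finally,
\[
|AT_xB|_p^2\ge|AT_xB|_2^2\ge|ANB|_2^2=\gamma^2\sum_{i,j}\Var\big(\scpr{A^*\be_i}{x}\scpr{B\be_j}{x}\big)\ge c_1|AR|^2|RB|^2. \qedhere
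\]
\end{proof}

\section{Bounds on convergence}\label{sec:bounds}

In this section (S) and (M) are in force. For $p\ge2$ define
\[
a_n=a_n(p)=|R\Pi_nR|_p^2\quad(n\ge0),\qquad a_{-1}=1 .
\]
For a fixed $s\ge0$ put $B_n=\Pi_nS^{s/2}$ and $h_n=|RB_n|^2$. The \emph{order} of a sequence of non-negative random variables is the deterministic quantity
\[
\ord Y_n=\operatorname*{ess\,sup}\ \limsup_{n\to\infty}\frac{\log Y_n}{\log n}.
\]

\begin{lemma}[The sequence $a_n$ detects $p_*$]\label{lem:detect}
For $p\ge2$, $m\ge0$ and every bounded deterministic $B$,
\begin{equation}\label{eq:regen}
|R\Pi_{m+1}B|_p^2\ge c_1a_m(p)\,|RB|^2 .
\end{equation}
If $\Lambda(p)=0$, then $a_n(p)$ is bounded. If $a_n(p)\le\mathrm e^{o(n)}$, then $\Lambda(p)=0$. Moreover $a_n(2)\lesssim1/n$, so $p_*\ge2$. (Proof: Section~\ref{pf:detect}.)
\end{lemma}

\begin{lemma}[Decay improves itself]\label{lem:improve}
Let $p\ge2$, and let $A$ be a bounded operator, possibly random, which is independent of the sample. Then
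\begin{equation}\label{eq:conv}
|A\Pi_nR|_p^2\lesssim\sum_{i=-1}^{n-1}a_i\,|AT^{n-1-i}R|_p^2 .
\end{equation}
If $a_n(p)\lesssim1/n$, then $a_n(p)\lesssim n^{-1-\beta}$ for every $0<\beta<\alpha$. (Proof: Section~\ref{pf:improve}.)
\end{lemma}

Together, these lemmata turn the mere absence of exponential growth into polynomial decay.

\begin{prop}[Moments below $p_*$]\label{prop:moments}
Let $0<\beta<\alpha$ and $0\le s\le1$. If $p=2$ or $2<p<p_*$, then $|RB_n|_p^2\lesssim n^{-s-\beta}$. Consequently $\ord h_n\le\sigma-s$.
\end{prop}

\begin{proof}
We first show that $a_n(p)\lesssim n^{-1-\beta}$. For $p=2$ this follows from the two lemmata. Otherwise fix $q\in(p,p_*)$, so that $a_n(q)$ is bounded. Put $\vartheta=\beta/(1+\beta)$, $p_0=2$ and $1/p_{k+1}=(1-\vartheta)/p_k+\vartheta/q$. If the bound holds for $p_k$, then by H\"older's inequality
\[
a_n(p_{k+1})\le a_n(p_k)^{1-\vartheta}a_n(q)^\vartheta\lesssim 1/n,
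\]
and Lemma~\ref{lem:improve} gives the bound for $p_{k+1}$. As $p_k\to q$, we pass $p$ after finitely many steps.

Now take adjoints and use \eqref{eq:conv} and \eqref{eq:det}:
\[
|RB_n|_p^2=|S^{s/2}\Pi_nR|_p^2\lesssim\sum_{i=-1}^{n-1}a_i\,(n-i)^{-s-\beta}
\lesssim n^{-s-\beta}+n^{-1-\beta}\sum_{l=1}^nl^{-s-\beta}\lesssim n^{-s-\beta}.
\]
Here we split the sum at $i=n/2$ and used $l^{-s-\beta}\le n^{1-s}l^{-1-\beta}$. By Markov's inequality, $\pr(h_n>n^{2/p-s-\beta+\eps})\lesssim n^{-1-\eps p/2}$. Apply the Borel--Cantelli lemma and let $\eps\to0$, $\beta\to\alpha$, $p\to p_*$.
\end{proof}

To pass from $h_n$ to the operator norm we use the following consequence of the noncommutative Burkholder inequality.

\begin{lemma}[Operator martingales]\label{lem:mart}
For each $n$ let $(d_{n,k})_{1\le k\le n}$ be Hilbert--Schmidt valued martingale differences. Suppose that $\ex_{k-1}|d_{n,k}|^r\lesssim w_{n,k}^{r/2}$ for every $r\ge2$, with predictable $w_{n,k}\ge0$. Put
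\[
v_n=\Big\|\sum_k\ex_{k-1}d_{n,k}^*d_{n,k}\Big\|+\Big\|\sum_k\ex_{k-1}d_{n,k}d_{n,k}^*\Big\|+\max_kw_{n,k}.
\]
Then $\ord\|\sum_kd_{n,k}\|^2\le\ord v_n$. (Proof: Section~\ref{pf:mart}.)
\end{lemma}

\begin{prop}[Upper bound]\label{prop:upper}
Let $\alpha>0$ and $0\le s\le1$. Then $\ord\|B_n\|^2\le\max(\sigma_+-s,-\alpha)$. If $\sigma<0$, then $\ord\|\Pi_n-T^n\|^2<0$.
\end{prop}

\begin{proof}
Write $\tau=\sigma-s$ and $b=\ord\|B_n\|^2$, and let
\[
G_{m,n}=\sum_{m\le k<n}B_k^*SB_k,\qquad H_{m,n}=\max_{m\le k<n}h_k .
\]

\emph{Step 1: an energy estimate.} Sum the identity $B_k^*B_k=B_{k-1}^*T_{x(k)}^2B_{k-1}$ over $k$ and use Property~\ref{pty:diss}. This gives the operator inequality
\begin{equation}\label{eq:energy}
B_n^*B_n+\delta G_{m,n}\le B_m^*B_m+\sum_{m<k\le n}B_{k-1}^*\widetilde N_kB_{k-1}.
\end{equation}
Take $m=0$ or $m=\lfloor n/2\rfloor$. By \eqref{eq:noise}, Lemma~\ref{lem:mart} applies to the last sum with $w_{n,k}=h_{k-1}^2$ for $k>m$, and $v_n\lesssim H_{m,n}\|G_{m,n}\|+H_{m,n}^2$. Let $y=\ord\|G_{m,n}\|$ and $z=\max(\ord\|B_m\|^2,\ord H_{m,n})$. Since $\|G_{m,n}\|\le nH_{m,n}$, Proposition~\ref{prop:moments} shows that $y<\infty$. By \eqref{eq:energy}, both $y$ and $b$ are at most $\max(z,(y+z)/2)$. Hence both are at most $z$. With Proposition~\ref{prop:moments}, the two choices of $m$ give
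\begin{equation}\label{eq:G}
b\le\tau_+,\qquad \ord\|G_{0,n}\|\le\tau_+,\qquad \ord\|G_{\lfloor n/2\rfloor,n}\|\le\max(b,\tau).
\end{equation}

\emph{Step 2: comparison with the mean.} Fix $0<\beta<\alpha$ and $0<\eps<1$. By \eqref{eq:duhamel}, $B_n-T^nS^{s/2}$ is the sum of $d_{n,k}=T^{n-k}N_kB_{k-1}$. By \eqref{eq:noise} and \eqref{eq:det} we may take $w_{n,k}=(n-k+1)^{-\beta}h_{k-1}$, and
\[
\ex_{k-1}d_{n,k}^*d_{n,k}\lesssim(n-k+1)^{-\beta}B_{k-1}^*SB_{k-1},\qquad
\|\ex_{k-1}d_{n,k}d_{n,k}^*\|\lesssim\frac{h_{k-1}}{n-k+1}.
\]
Splitting at $k=n/2$ shows that the third term of $v_n$ has order at most $\max(\tau_+-\beta,\tau)$, and the second at most $\max(-1,\tau)$. Split the first term into the ranges $k\le n/2$, then $n/2<k\le n-n^\eps$, and then the rest. Up to a constant it is at most
\[
n^{-\beta}\|G_{0,n}\|+n^{-\eps\beta}\|G_{\lfloor n/2\rfloor,n}\|+n^\eps H_{\lfloor n/2\rfloor,n}.
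\]
Since $\tau_+-\beta\le\max(-\beta,\tau)$, the bounds \eqref{eq:G} and Lemma~\ref{lem:mart} yield
\begin{equation}\label{eq:boot}
\ord\|B_n-T^nS^{s/2}\|^2\le\max(-\beta,\ b-\eps\beta,\ \tau+\eps).
\end{equation}
With \eqref{eq:det} this gives $b\le\max(-s,-\beta,b-\eps\beta,\tau+\eps)$. As $b<\infty$, the entry $b-\eps\beta$ can be deleted. Letting $\eps\to0$ and $\beta\to\alpha$ proves the first claim. If $\sigma<0$, take $s=0$ and $\eps<-\sigma$. Then $b\le0$, and the right side of \eqref{eq:boot} is negative.
\end{proof}

The lower bound rests on the two effects described after Theorem~\ref{thm:all}.

\begin{lemma}[Slow coordinates]\label{lem:slow}
Under (S) alone, for all $i$ and $n$,
\[
\pr\Big(\min_{0\le k\le n}\scpr{\be_i}{\Pi_k\be_i}<\tfrac12\Big)\le32\,n\gamma\lambda_i .
\]
(Proof: Section~\ref{pf:slow}.)
\end{lemma}

\begin{lemma}[Bursts]\label{lem:burst}
Let $p_*<p<\infty$. There are $c,C>0$ such that for all $u\ge2$ and all bounded deterministic $B\ne0$,
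\[
\pr\Big(\max_{k\le C\log u}|R\Pi_kB|\ge u\,|RB|\Big)\ge c\,u^{-p}.
\]
(Proof: Section~\ref{pf:burst}.)
\end{lemma}

\begin{prop}[Lower bound]\label{prop:lower}
Let $s\ge0$. Almost surely $\limsup_n\log\|B_n\|^2/\log n\ge\sigma_+-s$. If $p_*<\infty$, then almost surely also $\limsup_n\log h_n/\log n\ge\sigma-s$.
\end{prop}

\begin{proof}
We use twice that if $\pr(E_l)\to1$, then almost surely infinitely many $E_l$ occur. Fix $0<\eps<1$.

Let $n_i=\lfloor\lambda_i^{\eps-1}\rfloor$. By Lemma~\ref{lem:slow}, $\|B_{n_i}\|^2\ge\lambda_i^s/4$ with probability tending to one as $i\to\infty$. So the first upper limit is at least $-s/(1-\eps)$, and hence at least $-s$. This settles the case $p_*=\infty$. Since $h_n\le\|B_n\|^2\tr S$, it remains to prove the claim about $h_n$.

Fix $\beta>\alpha$ and $p>p_*$, and let $I_l=\{i:2^{-l}<\lambda_i\le2^{1-l}\}$. Since $\sum_i\lambda_i^{1-\beta}=\infty$, there are infinitely many $l\ge1$ with $\sum_{i\in I_l}\lambda_i^{1-\beta}\ge l^{-2}$. Let $l\to\infty$ along these values and put $n=\lfloor2^l/l\rfloor$. Then
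\[
W:=\sum_{i\in I_l}\lambda_i^{1+s}\ge l^{-2}2^{-l(\beta+s)}=n^{-\beta-s-o(1)} .
\]
For $i\in I_l$ the event in Lemma~\ref{lem:slow} has probability at most $64\gamma/l$. By Markov's inequality, with probability at least $1-128\gamma/l$, the indices for which it occurs contribute at most half of $W$. In that case
\begin{equation}\label{eq:floor}
h_j\ge\sum_{i\in I_l}\lambda_i^{1+s}\scpr{\be_i}{\Pi_j\be_i}^2\ge W/8\qquad\text{for all }j\le n .
\end{equation}

Let $u=n^{(1-\eps)/p}$. The interval $[n/2,n]$ contains at least a constant times $n/\log n$ consecutive blocks of length $\lceil C\log u\rceil$. Apply Lemma~\ref{lem:burst} conditionally at the starting time $j$ of each block, with $B=B_j$. This operator is non-zero, because it differs from $S^{s/2}$ by an operator of finite rank. Given the past, the block contains a time $k$ with $h_k\ge u^2h_j$ with probability at least $cn^{\eps-1}$. So with probability tending to one some block does. By \eqref{eq:floor}, with probability tending to one,
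\[
\max_{n/2\le k\le n}h_k\ge u^2W/8\ge n^{2(1-\eps)/p-\beta-s-o(1)}.
\]
Finally let $\eps\to0$, $p\to p_*$ and $\beta\to\alpha$ along sequences.
\end{proof}

\begin{rem}
If $\alpha>0$ and $\sigma>0$, the worst prediction error $\sup_{\|\theta\|\le1}\scpr{\theta(n)}{S\theta(n)}=\|R\Pi_n\|^2$ also has upper growth exponent $\sigma$ almost surely. Indeed, for $0<\beta<\alpha$ we have $\sum_{i>d}\lambda_i\le\lambda_d^\beta\tr S^{1-\beta}\lesssim d^{-\beta}$. So for $s=0$ and $d=\lceil n^\eps\rceil$ we get $h_n\lesssim n^\eps\|R\Pi_n\|^2+n^{-\eps\beta}\|\Pi_n\|^2$. The claim now follows from Propositions~\ref{prop:upper} and~\ref{prop:lower}.
\end{rem}

\section{Almost sure convergence and divergence}\label{sec:as}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
If $\sigma<0$, then $\alpha>0$. Part (i) follows from Proposition~\ref{prop:upper} and the strong convergence $T^n\to0$. If $\sigma>0$, Proposition~\ref{prop:lower} shows that almost surely $\sup_{n\ge1}n^{-\rho}\|\Pi_n\|^2=\infty$ for every rational $\rho<\sigma$. By the Banach--Steinhaus theorem, each set $\{\theta:\sup_{n\ge1}n^{-\rho}\|\Pi_n\theta\|^2=\infty\}$ is then a dense $G_\delta$. So is the intersection of these sets.
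\end{proof}

The strict monotonicity in Theorem~\ref{thm:gauss} comes from a hypercontractive inequality for one sample. We extend it to $n$ samples by Bonami's tensorization argument \cite{Bonami}.

\begin{lemma}[A shorter step gains moments]\label{lem:hyper}
Let $x$ be centered Gaussian, $p\ge2$ and $0<t<1$. There is $q>p$ such that for all $a\in\mathbb R$ and all $Q=\scpr{x}{Ax}$ with $A$ bounded,
\[
|a+tQ|_q^p\le(1-t)|a|^p+t\,|a+Q|_p^p .
\]
(Proof: Section~\ref{pf:hyper}.)
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $\eta=\gamma\lambda_1<2/3$, and let $g$ be a standard normal variable.

\emph{Upper bound on $p_*$.} We have $\ex[T_x\be_1\mid x_1]=(1-\gamma x_1^2)\be_1$. So the conditional mean of $\Pi_n\be_1$, given the first coordinates of all samples, is $\prod_k(1-\gamma x_1(k)^2)\be_1$. By Jensen's inequality,
\begin{equation}\label{eq:onedim}
\Lambda(p)\ge\log\ex|1-\eta g^2|^p\qquad(p\ge1).
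\end{equation}
Stirling's lower bound gives, for $p\ge1$,
\[
\ex|g|^{2p}=\frac{2^p\,\Gamma(p+\frac12)}{\sqrt\pi}\ge\sqrt{\frac2{\mathrm e}}\Big(1+\frac1{2p}\Big)^p\Big(\frac{2p}{\mathrm e}\Big)^p>\Big(\frac{2p}{\mathrm e}\Big)^p .
\]
For $p=\mathrm e/\eta$ we get $|1-\eta g^2|_p\ge\eta|g^2|_p-1>1$. Hence $p_*\le\mathrm e/\eta$.

\emph{Lower bound on $p_*$.} Let $\gamma\le1/C_0$, $\|\theta\|=1$ and $v=\gamma\|R\theta\|^2\le\eta$. Then $\|T_x\theta\|^2=1+Z$ with $Z=\gamma\scpr{\theta}{x}^2(\gamma\|x\|^2-2)$, and $\ex Z\le-v$. In this paragraph $C$ denotes absolute constants. Gaussian concentration gives $(\ex\|x\|^{4j})^{1/(2j)}\le C(\tr S+j\lambda_1)$, and $|g^2|_{2j}\le2j$. By the Cauchy--Schwarz inequality, $|Z|_j\le Cjv$ for integers $2\le j\le1/\eta$. Since $\binom kj\le(\mathrm ek/j)^j$, there is an absolute $c\in(0,1)$ such that
\[
\ex(1+Z)^k\le1-kv+\sum_{j=2}^k(C\mathrm ekv)^j\le1\qquad\text{for integers }1\le k\le c/\eta .
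\]
Thus $\ex\|\Pi_n\be_i\|^{2k}\le1$ for all $n$ and $i$. Minkowski's inequality gives $a_n(2k)\le\lambda_1\tr S$, so $\Lambda(2k)=0$ by Lemma~\ref{lem:detect}. Therefore $p_*\ge2\max(1,\lfloor c/\eta\rfloor)\ge c/\eta$.

\emph{Monotonicity.} Fix $t\in(0,1)$ and let $p=p_*(\gamma)$. This is finite, and $\Lambda(p)=0$ by continuity. Take $q$ from Lemma~\ref{lem:hyper}. Let $\mu$ be the law of $x$, and let $\nu$ be the mixture of $\mu$, with weight $t$, and the point mass at $0$. The lemma says that the operator $Kf(x)=(1-t)f(0)+tf(x)$ satisfies $\|Kf\|_{L^q(\mu)}\le\|f\|_{L^p(\nu)}$ for $f=a+Q$.

The function $F=\scpr{\be_i}{\Pi_n\be_j}$ has this form in each of its $n$ variables, and keeps it when $K$ acts on other variables. Apply the inequality in one variable at a time. After each application, exchange the $L^q$ and $L^p$ norms by Minkowski's integral inequality. This gives $\|K^{\otimes n}F\|_{L^q(\mu^n)}\le\|F\|_{L^p(\nu^n)}$.

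Now $K^{\otimes n}F=\scpr{\be_i}{\Pi_n'\be_j}$, where $\Pi_n'$ is the product with step $t\gamma$. Under $\nu^n$ each factor of $\Pi_n$ is replaced by $T_0=I$ with probability $1-t$. Hence
\[
|R\Pi_n'R|_q^2\le\sum_{i,j}\lambda_i\lambda_j\,\big|\scpr{\be_i}{\Pi_n'\be_j}\big|_q^2
\le(\tr S)^2\max_{m\le n}\big(\ex\|\Pi_m\|^p\big)^{2/p}=\mathrm e^{o(n)}.
\]
By Lemma~\ref{lem:detect}, $p_*(t\gamma)\ge q>p_*(\gamma)$.

So $\sigma$ is strictly increasing in $\gamma$. The number $\gamma_c=\sup\{\gamma\in(0,2/C_0):\sigma<0\}$, with $\sup\emptyset=0$, has the stated properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
(i) Take $\beta\ge0$ with $\tr S^{1-\beta}<\infty$. For $0\le k\le n$ define
\[
U_k=\sum_i\Big(\|\Pi_k\be_i\|^2-2(1-\gamma\lambda_i)^{n-k}\scpr{\be_i}{\Pi_k\be_i}+1\Big).
\]
Each summand is a supermartingale in $k$, and is at least $\|(\Pi_k-T^{n-k})\be_i\|^2$. So $U_k$ is a non-negative supermartingale and $\|\Pi_k\|\le1+U_k^{1/2}$. Also $U_0\le2\sum_i\min(2,n\gamma\lambda_i)\lesssim n^{1-\beta}$. The maximal inequality gives $\pr(\max_{k\le n}U_k\ge n^{1-\beta+\eps})\lesssim n^{-\eps}$. Apply the Borel--Cantelli lemma along $n=2^l$, and let $\eps\to0$, $\beta\to\alpha$.

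(ii) Choose $p>2$ with $2/p>1-\eps$. The variable $|1-\frac23g^2|$ has second moment $1$ and is not constant, so its $p$th moment exceeds $1$. By continuity $\ex|1-\gamma g^2|^p>1$ for some $\gamma<2/3$. Take Example~\ref{ex:main} with this $\gamma$. By \eqref{eq:onedim}, $p_*\le p$. Hence $\sigma\ge1-a-\eps$, and Theorem~\ref{thm:rate} applies.

(iii) Let $J_n=\{i:\scpr{\be_i}{\Pi_n\be_i}\ge\frac12\}$ and $L_n=\sum_{i\in J_n}\lambda_i$. Then $\sum_nL_n=\sum_i\lambda_i\,\#\{n\ge0:i\in J_n\}$. By Lemma~\ref{lem:slow} with $n=\lfloor\eps/\lambda_i\rfloor$, each term of the last series is at least $\eps$ with probability at least $1-32\gamma\eps$. By Fatou's lemma, with at least this probability infinitely many terms are at least $\eps$. As $\eps$ is arbitrary, $\sum_nL_n=\infty$ almost surely.

Fix $D\ge1$. The form of the density gives $\pr(x_i^2>D)\ge c_D\lambda_i$, with $c_D>0$ independent of $i$. Condition on the first $n$ samples and write $x=x(n+1)$. With probability at least $1-\mathrm e^{-c_DL_n}$, some $i\in J_n$ has $x_i^2>D$; take the least such $i$. The signs of the coordinates are independent of one another and of the moduli. For at least one of the two signs of $x_i$ we have $|\scpr{x}{\Pi_n\be_i}|\ge|x_i|/2$, and then
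\[
\|\Pi_{n+1}-\Pi_n\|\ge\gamma\,|x_i|\,|\scpr{x}{\Pi_n\be_i}|\ge\gamma D/2 .
\]
So $\|\Pi_{n+1}-\Pi_n\|\ge\gamma D/2$ with conditional probability at least $\frac12(1-\mathrm e^{-c_DL_n})$. These probabilities have an infinite sum almost surely. By L\'evy's conditional Borel--Cantelli lemma the inequality holds infinitely often. Since $D$ is arbitrary, $\sup_n\|\Pi_n\|=\infty$.
\end{proof}

\section{Proofs of technical lemmata}\label{sec:tech}

\subsection{Proof of Lemma~\ref{lem:detect}}\label{pf:detect}

Condition on $A=RT_{x(m+1)}\cdots T_{x(2)}$ and apply \eqref{eq:noiselow} to the factor $T_{x(1)}$. Raising to the power $p/2$ and averaging over $A$ gives \eqref{eq:regen}. Taking for $B$ an independent copy of $\Pi_nR$, we get
\[
a_{m+n+1}\ge c_1a_ma_n\qquad(m,n\ge0).
\]
If $c_1a_m>1$ for some $m\ge0$, then $a_{k(m+1)}$ grows exponentially in $k$. Since $|R\Pi_nR|\le\|\Pi_n\|\tr S$, this forces $\Lambda(p)>0$. So $\Lambda(p)=0$ implies $a_m\le1/c_1$ for all $m\ge0$.

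For the converse, expand the product, grouping the terms by the first and last sample that they contain:
\[
\Pi_n=I-\gamma\sum_{k\le n}S_{x(k)}+\gamma^2\sum_{j<k\le n}S_{x(k)}\,T_{x(k-1)}\cdots T_{x(j+1)}\,S_{x(j)} .
\]
Two conditional applications of \eqref{eq:noise} bound the norm $|\cdot|_p$ of the $(j,k)$ term by a constant times $a_{k-j-1}^{1/2}$. Hence $(\ex\|\Pi_n\|^p)^{1/p}\lesssim n^2(1+\max_{m<n}a_m^{1/2})$, and $a_n\le\mathrm e^{o(n)}$ implies $\Lambda(p)=0$.

Finally let $p=2$. Property~\ref{pty:diss}, applied to the vectors $R\be_j$, gives $\sum_{n\ge0}a_n\le\delta^{-1}\tr S$. The map $\Phi(A)=\ex[T_xAT_x]$ is bounded and self-adjoint on the Hilbert--Schmidt operators, and $a_n=\tr(S\,\Phi^n(S))$. By the spectral theorem $a_n=\int z^n\,d\omega(z)$ for a finite positive measure $\omega$ on $\mathbb R$. As $a_n$ is bounded, $\omega$ is carried by $[-1,1]$. Therefore $a_n\le a_{2k}$ whenever $0\le2k\le n$. Averaging over these $k$ gives $a_n\lesssim1/n$. \qed

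\subsection{Proof of Lemma~\ref{lem:improve}}\label{pf:improve}

Martingale differences in a Hilbert space satisfy $|\sum_kd_k|_p^2\le(p-1)^2\sum_k|d_k|_p^2$ for $p\ge2$. This is Burkholder's square function inequality \cite{Burkholder} followed by Minkowski's inequality. Multiply \eqref{eq:duhamel} by $A$ on the left and $R$ on the right. By \eqref{eq:noise} and independence, the term $k=i+1$ satisfies
\[
|AT^{n-1-i}N_{i+1}\Pi_iR|_p^2\lesssim a_i\,|AT^{n-1-i}R|_p^2 .
\]
This proves \eqref{eq:conv}, in which the index $i=-1$ accounts for $AT^nR$.

Write $n=k+m$ with $k=\lceil n/2\rceil$. Apply \eqref{eq:conv} to $\Pi_k$, with $A$ an independent copy of $R\Pi_m$. Then use $|R\Pi_mT^lR|_p=|RT^l\Pi_mR|_p$, and apply \eqref{eq:conv} to $\Pi_m$ with $A=RT^l$. We obtain
\begin{equation}\label{eq:split}
a_n\lesssim\sum_{i=-1}^{k-1}\sum_{j=-1}^{m-1}a_i\,a_j\,t_{(k-1-i)+(m-1-j)},\qquad
t_l=|RT^lR|^2\lesssim(l+1)^{-1-\beta},
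\end{equation}
where the bound on $t_l$ is \eqref{eq:det} with $s=1$. We use \eqref{eq:split} in the way that Simon's inequality \cite{Simon} is used to improve decay of correlations.

Assume $a_n\lesssim1/n$, let $n\ge16$, and put $\Sigma_n=\sum_{i=-1}^na_i\ge1$. If $i\le n/4$ or $j\le n/4$, then the index of $t$ is at least $n/8$. These terms contribute at most a constant times $\Sigma_n^2n^{-1-\beta}$. In the other terms $a_ia_j\lesssim n^{-2}$. Since $\beta<1$, they contribute at most a constant times $n^{-2}\sum_{l\le n}(l+1)t_l\lesssim n^{-1-\beta}$. Thus
\[
a_n\lesssim\Sigma_n^2\,n^{-1-\beta}.
\]
By assumption $\Sigma_n\lesssim\log n$, so this bound is summable. Then $\Sigma_n$ is bounded, and the same bound gives $a_n\lesssim n^{-1-\beta}$. \qed

\subsection{Proof of Lemma~\ref{lem:mart}}\label{pf:mart}

We use the noncommutative Burkholder inequality of Junge and Xu \cite{JX} in the following form. Let $2\le r<\infty$, and let $(d_k)$ be a finite martingale difference sequence in the Schatten class $\mathcal S_r$ with finite $r$th moments. Put $V=\sum_k\ex_{k-1}d_k^*d_k$ and $V'=\sum_k\ex_{k-1}d_kd_k^*$. Then, with a constant depending only on $r$,
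\begin{equation}\label{eq:JX}
\ex\Big\|\sum_kd_k\Big\|_{\mathcal S_r}^r\le C(r)\Big(\ex\tr V^{r/2}+\ex\tr (V')^{r/2}+\sum_k\ex\|d_k\|_{\mathcal S_r}^r\Big).
\end{equation}

We may assume $\ord v_n<\infty$. Fix $\rho>\ord v_n$ and $\eps>0$. Define $v_{n,k}$ like $v_n$, with the sums and the maximum restricted to indices at most $k$. It is predictable and non-decreasing in $k$. Let $d_k=d_{n,k}\mathbf 1\{v_{n,k}\le n^\rho\}$. For these differences $\|V\|,\|V'\|\le n^\rho$ and $\tr V=\tr V'\lesssim n^{1+\rho}$, while $\ex|d_k|^r\lesssim n^{\rho r/2}$. Since $\tr V^{r/2}\le\|V\|^{r/2-1}\tr V$ and $\|A\|\le\|A\|_{\mathcal S_r}\le|A|$, inequality \eqref{eq:JX} gives $\ex\|\sum_kd_k\|^r\lesssim n^{1+\rho r/2}$. Hence
\[
\pr\Big(\Big\|\sum_kd_k\Big\|^2>n^{\rho+\eps}\Big)\lesssim n^{1-\eps r/2},
\]
which is summable for large $r$. Almost surely $v_n\le n^\rho$ for all large $n$, and then $d_k=d_{n,k}$ for all $k$. The Borel--Cantelli lemma completes the proof. \qed

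\subsection{Proof of Lemma~\ref{lem:slow}}\label{pf:slow}

We may assume $n\ge1$ and $n\gamma\lambda_i\le1/4$. Then $(1-\gamma\lambda_i)^k\ge3/4$ for $k\le n$. The sequence $z_k=(1-\gamma\lambda_i)^{-k}\scpr{\be_i}{\Pi_k\be_i}$ is a martingale with $z_0=1$ and increments $(1-\gamma\lambda_i)^{-k}\scpr{\be_i}{N_k\Pi_{k-1}\be_i}$. By (S) and Property~\ref{pty:diss},
\[
\ex\scpr{\be_i}{N_k\Pi_{k-1}\be_i}^2\le\gamma^2\,\ex\big[x_i^2\|x\|^2\big]\,\ex\|\Pi_{k-1}\be_i\|^2\le\gamma^2C_0\lambda_i\le2\gamma\lambda_i .
\]
So $\Var z_n\le\frac{32}9n\gamma\lambda_i$. On the event in the lemma, $z_k<2/3$ for some $k\le n$. Kolmogorov's maximal inequality bounds its probability by $9\Var z_n$. \qed

\subsection{Proof of Lemma~\ref{lem:burst}}\label{pf:burst}

Since $\Lambda(p)>0$, the sequence $a_n(p)$ is unbounded by Lemma~\ref{lem:detect}. By \eqref{eq:regen} we can fix $m$ such that $Y=|R\Pi_mB|/|RB|$ satisfies $\ex Y^p\ge3$ for every $B\ne0$. By \eqref{eq:noise}, $|RT_xB|_{2p}\le|RB|+\gamma|RS_xB|_{2p}\lesssim|RB|$. Iterating $m$ times shows that $\ex Y^{2p}$ is bounded uniformly in $B$. Choose $L$ with $L^p\ge\sup_B\ex Y^{2p}$. Then
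\[
\ex\min(Y,L)^p\ge\ex Y^p-L^{-p}\,\ex Y^{2p}\ge2 .
\]
Define
\[
W_j=\prod_{i=1}^j\min\Big(L,\frac{|R\Pi_{im}B|}{|R\Pi_{(i-1)m}B|}\Big)^p ,
\]
with the convention that the product stays zero once a factor vanishes. Then $W_0=1$, $W_j\le L^pW_{j-1}$ and $W_j\le(|R\Pi_{jm}B|/|RB|)^p$. Moreover $2^{-j}W_j$ is a submartingale. Let $\zeta$ be the first $j$ with $W_j\ge u^p$, and let $J=\lceil\log_2(2u^p)\rceil$. Optional stopping at $\min(\zeta,J)$ gives
\[
1\le L^pu^p\,\pr(\zeta\le J)+2^{-J}u^p .
\]
Hence $\pr(\zeta\le J)\ge\frac12(Lu)^{-p}$, and $mJ\lesssim\log u$. \qed

\subsection{Proof of Lemma~\ref{lem:hyper}}\label{pf:hyper}

By homogeneity and continuity we may take $a=1$. Put $\rho=|Q|_2$ and $Y=|1+tQ|^p$. The function $\psi(z)=1-t+t|1+z|^p-|1+tz|^p$ is positive for $z\ne0$, by strict convexity. It is asymptotic to $\binom p2t(1-t)z^2$ at $0$ and to $(t-t^p)|z|^p$ at infinity. So $\psi(z)\ge c(z^2+|z|^p)$ with $c=c(p,t)>0$, and
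\begin{equation}\label{eq:gain}
1-t+t\,|1+Q|_p^p\ge\ex Y+c(\rho^2+\rho^p).
\end{equation}

Gaussian polynomials of degree at most two satisfy $|Q|_r\le(r-1)|Q|_2$ for $r\ge2$ \cite[Chapter 5]{Janson}. Hence $|Y-1|_2\lesssim\rho+\rho^p$, with a constant independent of $Q$. For $\rho$ below some $\rho_0>0$ this gives $\ex Y\ge1/2$, and so $|Y|_2-\ex Y\le\Var Y\lesssim\rho^2$. For $\rho\ge\rho_0$ it gives $|Y|_2\lesssim\rho^p$. In both cases $|Y|_2\le\ex Y+C(\rho^2+\rho^p)$ with $C=C(p,t)$.

Take $\vartheta=\min(1,c/C)$ and define $q>p$ by $p/q=1-\vartheta/2$. H\"older's inequality and the inequality of means give
\[
|1+tQ|_q^p=|Y|_{q/p}\le(\ex Y)^{1-\vartheta}|Y|_2^\vartheta\le\ex Y+\vartheta C(\rho^2+\rho^p).
\]
Comparison with \eqref{eq:gain} completes the proof. \qed

\end{document}
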